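# Limits of Item-Level Randomization for Multi-Item Multi-Resource Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Item-level A/B tests are expected to overstate a gain when items compete for capacity. Chen, Bai, Zheng and Si (2025) proved this for a lost-sales system with one warehouse constraint, when the treatment reduces a downward forecast bias. We determine how far their guarantee extends to several linear constraints. We keep their uniform demand, myopic policy and inverse-probability-weighted estimator, and assume that stock targets stay inside the demand support and do not overshoot.

The worst-case ratio of the expected item-level estimate to the global treatment effect is $1$ with one constraint and exactly $1/2$ with two. With three, it falls to order $\min(p,1-p)^N$, for $N\ge3$ items and a fixed treatment probability $p$. The three-constraint examples also limit every other nonadaptive design with a common treatment probability. When the binding constraints do not depend on the assignment, the worst-case ratio on each capacity region is exactly $1/\kappa$, where $\kappa$ counts the items that can gain stock together in a minimal exchange. Overestimation holds for all instances on a region if and only if $\kappa=1$.

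## 1 Introduction

Firms often experiment on units that share a limited supply. Treated units then take resources from control units, and the measured contrast tends to exceed the global treatment effect (GTE). This has been proved for matching platforms (Bright et al., 2025) and booking platforms (Johari et al., 2024). Knowing the direction of the bias is useful: if an experiment overstates gains, a small estimate is a reason to abandon the treatment.

Chen et al. (2025) established such a result for inventory control. They compare two demand forecasts under a single warehouse capacity. When the treatment reduces a downward bias, item-level randomization (IR) overestimates the GTE. Pairwise randomization (PR) has a smaller expectation than IR, and they recommend it when capacity is tight.

Inventory is usually limited by more than one resource, such as volume, weight, budget or components. Two items can then help each other by displacing a common rival. The rival releases a second resource, and the benefit goes to an item whose own assignment has not changed. An item-level contrast misses this benefit. We measure how much it can miss, within the model of Section 2. Our contributions are as follows.

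1. **An exact constant for each capacity region.** We define an integer $\kappa$ from the constraints alone. IR overestimates on every instance if and only if $\kappa=1$. If the assignment does not change which resources bind, IR recovers at least $1/\kappa$ of the GTE, and this is tight on every region.

2. **A threshold between two and three resources.** With two resources, IR recovers at least half of the GTE, however the binding set changes. With three, it can recover an exponentially small fraction, even when all constraint coefficients are zero or one. A lower bound matches the exponential rate.

3. **A limit for all nonadaptive designs.** With three resources, a design can guarantee a fixed fraction of the GTE under the same estimator only if it regularly puts all items but at most one in the same arm.

4. **The role of item size.** With $N$ identical items and $K<N$ resources, IR recovers at least $1-K/N$ of the GTE, which is nearly tight. At $K=N$ and $p=1/2$, the guarantee becomes exponentially small.

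Sections 2 and 3 give the model and the designs. Section 4 states the results, Section 5 works through an example, and Section 6 concludes. The appendices contain the proofs.

### 1.1 Related Works

**Experimental designs and bias analysis.** The closest work is Chen et al. (2025), whose model, designs and profit decomposition we use. Their Theorems 2 and 3 concern one resource. Bright et al. (2025) prove overestimation for sign-consistent treatments in the fluid limit of a network-flow model, and Johari et al. (2024) prove it in a Markovian booking model. Our treatment is also sign-consistent, since it raises every forecast. Dhaouadi et al. (2023) show that interference can reverse the sign of estimated profit effects in price experiments. Delarue and Lobel (2026) and Kandiros et al. (2026) obtain minimax limits over abstract classes of outcome functions. Our examples must instead arise from a base-stock policy. We know of no earlier sharp bounds on the recovered fraction of the GTE in terms of the capacity constraints.

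**Multi-item inventory models and substitutes.** Newsvendor problems with several constraints are classical (Lau and Lau, 1995). The link between substitution and exchange directions with one positive and one negative entry is also known. See polybasic polyhedra (Fujishige et al., 2004) and demand types (Baldwin and Klemperer, 2019). The case $\kappa=1$ applies that idea, and our main work concerns $\kappa\ge2$. We also use a classical Cauchy–Binet expansion of orthogonal projections, related to Kirchhoff's formulas (see Maurer, 1976), and reprove it below.

## 2 Model Formulation

### 2.1 System Dynamics

There are $N$ items, $T$ periods and $K$ resources. Lead times are zero and unmet demand is lost. In period $t$, inventory is raised from $I_t$ to $S_t\ge I_t$, subject to
$$AS_t\le B,\qquad A\in\mathbb R_{\ge0}^{K\times N},\quad B\in\mathbb R_{>0}^K .$$
We call $(A,B)$ the *capacity region*. Chen et al. study $A=(1,\dots,1)$.

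Demand $D_{n,t}$ is uniform on $[\mu_{n,t}-\alpha_{n,t},\mu_{n,t}+\alpha_{n,t}]$, with $\alpha_{n,t}>0$. Inventory starts at $I_1=0$ and follows $I_{n,t+1}=(S_{n,t}-D_{n,t})^+$. Item $n$ has price $b_n$, ordering cost $c_n\in[0,b_n)$ and holding cost $h_n>0$. Final stock is salvaged at $c_n$.

Put $m_n=b_n-c_n$, $M_n=m_n+h_n$ and $R_n^+(s,d)=m_ns-M_n(s-d)^+$. The period profit is
$$R_{n,t}=R_n^+(S_{n,t},D_{n,t})+c_nI_{n,t}-c_nI_{n,t+1}\mathbf 1\{t<T\}.\tag{1}$$
For $s$ in the demand support,
$$\mathbb E R_n^+(s,D_{n,t})=\text{const}-\frac{M_n}{4\alpha_{n,t}}(s-q_{n,t})^2,\qquad q_{n,t}=\mu_{n,t}+\alpha_{n,t}\Big(\frac{2m_n}{M_n}-1\Big).\tag{2}$$

### 2.2 Demand Estimation and Inventory Policy

We work in Scenario 1 of Chen et al. Forecast $w\in\{0,1\}$ is the true demand law shifted by $\Delta_w\alpha_{n,t}$, where $\Delta_0<\Delta_1\le0$. In each period, the policy maximizes the forecast expectation of $\sum_nR_n^+$ subject to $S_t\ge I_t$ and $AS_t\le B$.

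Let $\delta=\Delta_1-\Delta_0$. For $w\in[0,1]^N$, define the target
$$\bar S_t(w)=\arg\min_{AS\le B}\ \sum_n\frac{M_n}{\alpha_{n,t}}\big(S_n-q_{n,t}-(\Delta_0+\delta w_n)\alpha_{n,t}\big)^2 .$$

**Assumption 1 (Interior targets and no overshoot).** For all $n$ and $t$:

1. $\mu_{n,t}+(\Delta_0-1)\alpha_{n,t}\ge0$, and $\bar S_{n,t}(w)>\mu_{n,t}-\alpha_{n,t}$ for all $w\in[0,1]^N$.
2. If $t<T$, then $\bar S_{n,t}(w)-\bar S_{n,t+1}(w')\le\mu_{n,t}-\alpha_{n,t}$ for all $w,w'\in\{0,1\}^N$.

Part 2 is the no-overshoot condition of Chen et al. The interior condition plays the role of their Lemma 1, although their one-resource IR theorem does not need it. **Throughout, an instance means one that satisfies Assumption 1.**

## 3 Treatment Effect Estimator and Experimental Designs

A *design* is a distribution of assignments $W\in\{0,1\}^{N\times T}$, independent of demand, with $\mathbb P(W_{n,t}=1)=p\in(0,1)$. Write $\bar p=\min(p,1-p)$.

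**Global treatment effect and estimator.** The GTE is the expected profit per item and period under all-treatment, minus that under all-control. The inverse-probability-weighted estimator is
$$\widehat{\mathrm{GTE}}=\frac1{NT}\sum_{n,t}\Big(\frac{W_{n,t}}{p}-\frac{1-W_{n,t}}{1-p}\Big)R_{n,t}.$$

**Designs.** IR draws an independent Bernoulli$(p)$ assignment for each item. The switchback (SW) draws one for each period, and PR draws one for each item–period pair. We write $\mathcal E^{IR}$, $\mathcal E^{SW}$ and $\mathcal E^{PR}$ for the expectation of the estimator under each design.

**Worst-case ratio.** For a class of instances, this is the infimum of $\mathcal E^{IR}/\mathrm{GTE}$ over members with $\mathrm{GTE}>0$. Let $\rho(N,K,p)$ denote its value over all instances with $N$ items and $K$ resources. All our examples are stationary and exist for every $T$.

## 4 Bias Analysis under Several Capacity Constraints

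Table 1 summarizes the results.

| Class of instances | Worst-case ratio |
|---|---|
| One resource, or a region with $\kappa=1$ | $1$ |
| A fixed region, with binding set unaffected by assignment | $1/\kappa$ |
| Two resources, $N\ge3$ | $1/2$ |
| Three or more resources, $N\ge3$ | between $\frac12\bar p^{N-1}$ and $\bar p^{N-2}$ |
| Identical items, $K<N$, $N\ge5$ | between $1-\frac KN$ and $\frac{N-K}{N-4}$ |
| Identical items, $K\ge N\ge3$, $p=\frac12$ | between $2^{-N}$ and $\frac{N^2}{N-2}2^{1-N}$ |

*Table 1. The fraction of the GTE that IR is guaranteed to recover.*

Some one-resource conclusions hold on every region.

**Proposition 1 (Signs).** *Every instance has $\mathrm{GTE}\ge0$, $\mathcal E^{IR}\ge0$ and $\mathcal E^{PR}\le\mathcal E^{IR}$.*

Hence every example in which IR underestimates is also an example for PR.

### 4.1 An Exact Constant for Each Region

Call $J\subseteq[K]$ *attainable* if it is the set of binding constraints at some strictly positive feasible stock vector. Let $A_J$ consist of the rows in $J$. A *circuit* of $A_J$ is a nonzero vector in $\ker A_J$ with minimal support. It describes a minimal exchange of stock that keeps the resources in $J$ fully used. Define
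$$\kappa=\max\{\text{number of positive entries of }\gamma:\ \gamma\text{ is a circuit of }A_J,\ J\text{ is attainable}\}.$$
A circuit has at most $K+1$ nonzero entries. If it has at least two, it has both signs, because $A\ge0$. Thus $1\le\kappa\le K$.

Call an instance *stable* if, in each period, the same resources bind at $\bar S_t(w)$ for all $w\in\{0,1\}^N$.

**Theorem 1 (Bias on a fixed region).** *Fix a capacity region and $p\in(0,1)$.*

*(a) If $\kappa=1$, every instance satisfies $\mathcal E^{IR}\ge\mathrm{GTE}$.*

*(b) Every stable instance satisfies $\mathcal E^{IR}\ge\mathrm{GTE}/\kappa$.*

*(c) The worst-case ratio over stable instances is exactly $1/\kappa$.*

*In particular, the IR bias is nonnegative on all instances if and only if $\kappa=1$.*

Suppose each item has one volume, and the constraints limit the volume of nested or disjoint groups. Then every circuit involves at most two items, so $\kappa=1$. In contrast, take three items with equal volumes and weights $1,2,3$. If the volume and weight limits can bind together at positive stock levels, then $(1,-2,1)$ is a circuit and $\kappa=2$.

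### 4.2 Two Resources

A treatment that raises stock may change which resources bind. With two resources, this causes no further loss in the worst case.

**Theorem 2 (Two resources).** *If $K=2$, every instance satisfies $\mathcal E^{IR}\ge\mathrm{GTE}/2$. Moreover, $\rho(N,2,p)=1/2$ for all $N\ge3$ and $p\in(0,1)$.*

The reason is that items can help each other only when both resources bind. In that state, each item also responds least to its own forecast. Any help can therefore be charged to own-forecast responses that are present under every assignment.

### 4.3 Three or More Resources

With a third resource, items can help each other in one state while a further constraint suppresses the response in another.

For a design and $a\in\{0,1\}$, define
$$\varepsilon_a=\frac1T\sum_{t=1}^T\mathbb P\big(W_{3,t}=\dots=W_{N,t}=a\mid W_{1,t}=a\big).$$

**Theorem 3 (Three resources).** *Let $N\ge3$.*

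*(a) For every design and every $\epsilon>0$, there is an instance with $K=3$, a zero–one matrix $A$ and $\mathrm{GTE}>0$ such that*
$$\mathbb E\,\widehat{\mathrm{GTE}}\le\big(\min(\varepsilon_0,\varepsilon_1)+\epsilon\big)\,\mathrm{GTE}.$$
*The bound with $\varepsilon_0$ in place of the minimum holds even if the treatment forecast is required to be exact, that is, $\Delta_1=0$.*

*(b) For every $K\ge3$,*
$$\tfrac12\,\bar p^{\,N-1}\le\rho(N,K,p)\le\bar p^{\,N-2}.$$

The examples have two overlapping shared constraints and a cap on one item. Without the cap, Theorem 2 would apply. With it, the stock of the most important item stays constant except under nearly global assignments. Part (b) shows that further resources do not worsen the exponential rate.

Part (a) covers arbitrary clustering and dependence over time. Suppose a design guarantees a fraction $\beta>0$ of the GTE on all three-resource instances. Then:

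- in an expected share at least $\beta(1-p)$ of periods, at most one item is treated;
- in an expected share at least $\beta p$ of periods, at most one item is in control.

A design that always treats exactly half of $N\ge4$ items guarantees no positive fraction.

### 4.4 Items of Comparable Size

The examples in Theorem 3 contain one dominant item. With few resources, some such concentration is necessary.

Let $s$ be the largest share, over periods, of $\sum_nM_n\alpha_{n,t}$ contributed by its $K$ largest terms, with $s=1$ if $K\ge N$. Call items *identical* if they share all demand and cost parameters, so that only their resource use differs.

**Theorem 4 (Item size).**

*(a) Every instance satisfies $\mathcal E^{IR}\ge(1-s)\,\mathrm{GTE}$.*

*(b) For identical items with $K<N$ and $N\ge5$, the worst-case ratio lies between $1-K/N$ and $(N-K)/(N-4)$.*

*(c) For identical items with $K\ge N\ge3$ and $p=1/2$, it lies between $2^{-N}$ and $N^22^{1-N}/(N-2)$.*

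The one-resource guarantee therefore holds approximately when there are many comparable items and few resources.

## 5 A Numerical Example

The following values come from exact calculation. Take ten identical items with $\mu=100$, $\alpha=20$, $b=7$, $c=2$ and $h=5$. Let $\Delta_0=-0.5$, $\Delta_1=-0.45$, $p=1/2$ and $T=60$. We compare two regions.

**Pooled capacity.** The constraint is $\sum_nS_n\le885.6$. The targets are $\bar S_n=88.56+w_n-\frac1{10}\sum_jw_j$.

**Shared components.** Item 1 is a bundle that shares one component with each other item, so $S_1+S_l\le172$ for $l=2,\dots,10$. The targets are
$$\bar S_1=82.8+\tfrac1{10}\Big(w_1-\sum_{l\ge2}w_l\Big),\qquad\bar S_l=172-\bar S_1 .$$

Both instances satisfy Assumption 1 and hold the same total stock under global control. Expected profit is a constant minus $(100-S)^2/8$, and expected leftover is $(S-80)^2/80$. Equations (3) and (4) of Appendix A give Table 2.

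| Region | GTE | $\mathcal E^{SW}$ | $\mathcal E^{IR}$ | $\mathcal E^{PR}$ |
|---|---|---|---|---|
| Pooled capacity | 0 | 0 | 2.574 | 2.195 |
| Shared components | 1.520 | 1.190 | 0.278 | 0.234 |

*Table 2. Expected estimates per item and period, rounded to three decimals.*

With shared components, all three designs underestimate. IR recovers about 18% of the effect, and PR has the largest bias even though every constraint binds.

## 6 Conclusion

In this model, overestimation by IR depends on the structure of the capacity constraints. The results suggest the following practice.

- **Check the constraints before reading IR as an upper bound.** Its expectation is always an upper bound when $\kappa=1$, and approximately so when $s$ is small.
- **With two resources, allow a factor of two.** Twice the expected IR estimate bounds the GTE, and no smaller factor works in general.
- **With more resources, include nearly global assignments.** Without them, this estimator has no positive worst-case guarantee.

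Our results concern expectations under uniform demand and reductions in mean bias. They do not cover variance, other estimators or reductions in forecast dispersion. The bounds in Theorem 3(b) differ by the factor $2/\bar p$, and the exact constant remains open.

## Appendix A. Preliminary Results

### A.1 Reduction to One Period

Since $A\ge0$, the KKT conditions give $\bar S_{n,t}(w)\le q_{n,t}+\Delta_{w_n}\alpha_{n,t}$ for binary $w$. Together with Assumption 1, this places the target in the interior of both the true and the forecast supports. The forecast objective is concave and equals its quadratic form near the target. Hence the target is its unique maximizer over $AS\le B$.

Assumption 1 also gives $I_t\le\bar S_t(W_t)$ by induction on $t$. The policy therefore orders up to $\bar S_t(W_t)$.

Fix a period and suppress its index. Define
$$H_n=\frac{M_n}{2\alpha_n},\quad y_n=\sqrt{H_n}\,(q_n+\Delta_0\alpha_n),\quad v_n=\delta\alpha_n\sqrt{H_n},\quad\tau=-\frac{\Delta_0}{\delta}\ge1 .$$
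Let $H=\operatorname{diag}(H_n)$ and $\tilde A=AH^{-1/2}$, and write $\circ$ for the entrywise product. Then $x(w)=H^{1/2}\bar S(w)$ is the Euclidean projection of $y+v\circ w$ onto $\{x:\tilde Ax\le B\}$.

By (2), the expectation of $R_n^+$ is, up to a constant,
$$r_n(w)=-\tfrac12g_n(w)^2,\qquad g(w)=y+\tau v-x(w).$$
Define
$$G=\sum_n\big(r_n(\mathbf 1)-r_n(\mathbf 0)\big),\qquad F=\sum_n\big(\mathbb E[r_n(W)\mid W_n=1]-\mathbb E[r_n(W)\mid W_n=0]\big).$$
The inventory terms in (1) telescope along each item's path. Hence
$$\mathrm{GTE}=\frac1{NT}\sum_tG_t,\qquad\mathcal E^{IR}=\frac1{NT}\sum_tF_t .\tag{3}$$
If $c=0$, those terms vanish, and the second formula holds for every design, with $F_t$ computed under that design.

Under SW and PR, $I_t$ is independent of $W_t$. For these two designs,
$$\mathbb E\,\widehat{\mathrm{GTE}}=\frac1{NT}\sum_tF_t-\frac1{NT}\sum_{t<T}\sum_nc_n\big(\mathbb E[I_{n,t+1}\mid W_{n,t}=1]-\mathbb E[I_{n,t+1}\mid W_{n,t}=0]\big).\tag{4}$$
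By (3), it suffices to prove each lower bound on IR for one period.

### A.2 Stock Responses

Let $P_J$ be the orthogonal projection onto $\ker\tilde A_J$, and let $P=P_{[K]}$. Then $P\preceq P_J\preceq I$. Put
$$d=x(\mathbf 1)-x(\mathbf 0),\qquad e_n(w)=x_n(1,w_{-n})-x_n(0,w_{-n}),\qquad\phi_n(u)=\tau v_nu-\tfrac12u^2 .$$
The function $\phi_n$ is concave and increases on $(-\infty,\tau v_n]$. Also, $\phi_n(u)\ge(\tau-\frac12)v_nu$ on $[0,v_n]$.

**Lemma 1.**

*(a) Along any segment in $[0,1]^N$, the map $x$ is continuous and piecewise affine. On each piece its derivative is $P_J(v\circ\dot w)$, where $J$ is the binding set, which is attainable. Consequently, $P_{nn}v_n\le e_n(w)\le v_n$.*

*(b) Under IR, $F\ge\sum_n\mathbb E\phi_n(e_n(W))$.*

*(c) $G\le\sum_n\phi_n(d_n)$.*

*(d) $G=\int_0^1(\tau-\sigma)\|P_{J(\sigma)}v\|^2\,d\sigma$, where $J(\sigma)$ is the binding set at $w=\sigma\mathbf 1$.*

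*Proof.* (a) Let $Y_J$ be the set of points whose projection has binding set exactly $J$. It is the sum of a relatively open face and the cone generated by the rows of $\tilde A_J$, so it is convex. On $Y_J$, the projection is $z\mapsto P_Jz+\text{const}$. The finitely many sets $Y_J$ cut a segment into intervals. Attainability follows from $\bar S(w)>0$. Integrating along coordinate $n$ gives the bounds on $e_n$.

(b) The KKT conditions give $g(w)=v\circ(\tau\mathbf 1-w)+\tilde A^\top\lambda(w)$ with $\lambda(w)\ge0$. Hence $g_n(0,w_{-n})\ge\tau v_n$, and
$$r_n(1,w_{-n})-r_n(0,w_{-n})=g_n(0,w_{-n})e_n-\tfrac12e_n^2\ge\phi_n(e_n).$$
Average over $W_{-n}$, which is independent of $W_n$.

(c) We have $G=g(\mathbf 0)^\top d-\frac12\|d\|^2$. The projection inequality gives $(y-x(\mathbf 0))^\top d\le0$, so $g(\mathbf 0)^\top d\le\tau v^\top d$.

(d) Along $w=\sigma\mathbf 1$, the derivative of $\sum_nr_n$ is $g^\top P_Jv$. The multiplier term is orthogonal to $P_Jv$, which leaves $(\tau-\sigma)\|P_Jv\|^2$. ∎

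### A.3 Circuit Expansion

**Lemma 2.** *For each $J$, we have $P_J=\sum_{\gamma\in\Gamma}\gamma\gamma^\top$ for a finite family $\Gamma$ of circuits of $\tilde A_J$. These have the same sign patterns as circuits of $A_J$.*

*Proof.* Let the $r$ columns of $U$ be an orthonormal basis of the row space of $\tilde A_J$. The Gram determinant of $[U\ z]$ is $\|P_Jz\|^2$. By Cauchy–Binet,
$$z^\top P_Jz=\sum_{E\subseteq[N],\,|E|=r+1}\det\big([U\ z]_E\big)^2=\sum_E(\gamma_E^\top z)^2,$$
where $\gamma_E$ is the cofactor vector, supported in $E$.

Each $\gamma_E$ is orthogonal to the columns of $U$. If $\gamma_E\ne0$, the rows $U_E$ have rank $r$, so the kernel vectors supported in $E$ form a line. Thus $\gamma_E$ is a circuit. Positive column scaling preserves supports and signs. ∎

### A.4 Realizing Examples as Inventory Systems

**Lemma 3.** *Fix a region and a feasible $S^\circ>0$ with binding set $J$. Fix a positive diagonal matrix $H$, vectors $y\in\mathbb R^N$ and $v>0$, and $\tau\ge1$. Let $x(w)$ be the projection of $y+v\circ w$ onto the cone $\{x:A_JH^{-1/2}x\le0\}$.*

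*For all small $\eta>0$, there is a stationary instance on this region with $c=0$, the given $\tau$, and targets $S^\circ+\eta H^{-1/2}x(w)$. Its values of $F$ and $G$ are $\eta^2$ times those computed from $(x,y,v,\tau)$. No constraint outside $J$ binds at its targets.*

*Proof.* Choose $\delta\in(0,1/\tau]$ such that $\delta|y_n+\tau v_n-x_n(w)|<v_n$ for all $n$ and all $w\in[0,1]^N$. Set $\Delta_0=-\tau\delta$, $\Delta_1=(1-\tau)\delta$, and
$$\alpha_n=\frac{\eta v_n}{\delta\sqrt{H_n}},\qquad\mu_n=S_n^\circ+\frac{\eta(y_n+\tau v_n)}{\sqrt{H_n}},\qquad b_n=h_n=\alpha_nH_n .$$
Then $q_n=\mu_n$ and $M_n/(2\alpha_n)=H_n$. The normalized forecast point is $H^{1/2}S^\circ+\eta(y+v\circ w)$.

For small $\eta$, the constraints outside $J$ are slack at the stated targets, so these targets solve the full problem. The choice of $\delta$ gives $|\bar S_n(w)-\mu_n|<\alpha_n$. For small $\eta$ we also have $\mu_n\ge3\alpha_n$. These two facts and $\Delta_0\ge-1$ imply Assumption 1. Finally, every $g_n$ is multiplied by $\eta$. ∎

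Suppose we may choose the capacities, and $H=I$, $v=\mathbf 1$ and $J=[K]$. Taking $S^\circ=\mathbf 1-\eta(y+\tau v)$ and $B=AS^\circ$ then makes the items identical. In any example, resources can be added by repeating a row.

We will often let $\tau\to\infty$ with $y$ and $v$ fixed. This leaves $x(w)$ unchanged, and
$$r_n(w)=\tau v_nx_n(w)-\tfrac12(x_n(w)-y_n)^2+\text{const}.\tag{5}$$
Thus, if $v^\top d>0$,
$$\frac FG\longrightarrow\frac{\sum_nv_n\big(\mathbb E[x_n\mid W_n=1]-\mathbb E[x_n\mid W_n=0]\big)}{v^\top d}.\tag{6}$$

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 1

Lemma 1(d) gives $G\ge0$, and parts (a) and (b) give $F\ge0$. IR and PR have the same law within a period, so they have the same $F_t$. Since $e_n\ge0$, each leftover contrast in (4) is nonnegative under PR. Hence $\mathcal E^{PR}\le\mathcal E^{IR}$. ∎

### B.2 Proof of Theorem 1

**Part (a).** If $\kappa=1$, a circuit of an attainable set has at most one entry of each sign. By Lemma 2, the off-diagonal entries of $P_J$ are nonpositive. So $x_n$ is nonincreasing in each $w_j$ with $j\ne n$. This gives $d_n\le e_n(w)\le v_n$. Lemma 1(b) and (c) now yield $G\le F$.

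**Part (b).** In a stable instance, convexity of $Y_J$ shows that one set $J$ binds throughout the cube. Hence $e_n=(P_J)_{nn}v_n$, and Lemma 1 gives
$$G=(\tau-\tfrac12)\,v^\top P_Jv,\qquad F\ge(\tau-\tfrac12)\sum_n(P_J)_{nn}v_n^2 .$$
Each circuit has at most $\kappa$ entries of either sign. Since $v>0$, Cauchy–Schwarz gives
$$(\gamma^\top v)^2\le\max\Big\{\Big(\sum_{\gamma_n>0}\gamma_nv_n\Big)^2,\Big(\sum_{\gamma_n<0}\gamma_nv_n\Big)^2\Big\}\le\kappa\sum_n\gamma_n^2v_n^2 .$$
Summing over the family in Lemma 2 proves $G\le\kappa F$.

**Part (c).** *Step 1: Fixing the binding set.* Take an attainable $J$ and any $H$ and $v>0$. Write $(I-P_J)(v\circ w)=\tilde A_J^\top\xi(w)$ with $\xi$ linear. Choose $y=\Lambda\tilde A_J^\top\mathbf 1$, with $\Lambda$ so large that $\Lambda\mathbf 1+\xi(w)\ge0$ on the cube.

By the KKT conditions, the projection onto the cone is $x(w)=P_J(v\circ w)$. If $P_Jv\ne0$, Lemma 3 and (6) give stable instances whose ratios tend to
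$$\frac{\sum_n(P_J)_{nn}v_n^2}{v^\top P_Jv}.\tag{7}$$

*Step 2: Isolating one circuit.* Choose an attainable $J$ and a circuit $\gamma$ of $A_J$ with $\kappa$ positive entries. Let $E$ be its support. Set $H_n=\gamma_n^{-2}$ on $E$ and $H_n=R$ elsewhere. For $z$ supported in $E$,
$$z^\top P_Jz=\max_{A_Ju=0}\Big\{\sum_{n\in E}\Big(\frac{2z_nu_n}{|\gamma_n|}-\frac{u_n^2}{\gamma_n^2}\Big)-R\sum_{n\notin E}u_n^2\Big\}.$$
The maximum is nonnegative. So, as $R\to\infty$, maximizers stay bounded and their coordinates outside $E$ tend to zero. Every limit point is a multiple of $\gamma$, and all multiples of $\gamma$ are feasible. Therefore
$$z^\top P_Jz\longrightarrow\frac1{|E|}\Big(\sum_{n\in E}\operatorname{sign}(\gamma_n)z_n\Big)^2 .$$
Let $z$ be the indicator of the positive entries of $\gamma$. Then $\sum_n(P_J)_{nn}z_n^2\to\kappa/|E|$ and $z^\top P_Jz\to\kappa^2/|E|$. Fix a large $R$, and then take $v>0$ close to $z$. This makes (7) arbitrarily close to $1/\kappa$. ∎

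### B.3 Proof of Theorem 2

Let $Q_{nj}=\max(P_{nj},0)$ for $n\ne j$, and let $Q_{nn}=0$.

*Step 1: Bounding the help from other items.* If $|J|\le1$, the off-diagonal entries of $P_J$ are nonpositive. If $|J|=2$, then $P_J=P$. So $(P_J)_{nj}\le Q_{nj}$ for all $J$ and $n\ne j$. Lemma 1(a) gives
$$x_n(\mathbf 1)-x_n(1,w_{-n})\le\sum_{j:w_j=0}Q_{nj}v_j,\qquad x_n(0,w_{-n})-x_n(\mathbf 0)\le\sum_{j:w_j=1}Q_{nj}v_j .$$
Adding these yields $d_n-e_n(w)\le(Qv)_n$. By concavity of $\phi_n$ and $P_{nn}v_n\le e_n\le v_n$,
$$\phi_n(d_n)\le\phi_n(e_n)+(\tau v_n-e_n)(d_n-e_n)\le\phi_n(e_n)+(\tau-P_{nn})v_n(Qv)_n .$$
Lemma 1(b) and (c) therefore give
$$G\le F+\tau z^\top Qv,\qquad z_n=(1-P_{nn}/\tau)v_n\ge0 .\tag{8}$$

*Step 2: Charging it to own responses.* By Lemma 2, $Q_{nj}\le\sum_\gamma(\gamma_n\gamma_j)^+$. With two resources, a circuit has at most one pair $\{i,j\}$ of nonzero entries with the same sign. For that pair,
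$$\gamma_i\gamma_j(z_iv_j+z_jv_i)\le\tfrac12\sum_{n\in\{i,j\}}\gamma_n^2(z_n^2+v_n^2).$$
Summing over circuits gives $z^\top Qv\le\frac12\sum_nP_{nn}(z_n^2+v_n^2)$. Since $P_{nn}\le1\le\tau$,
$$\tau z^\top Qv\le\sum_nP_{nn}v_n^2\Big(\tau-P_{nn}+\frac{P_{nn}^2}{2\tau}\Big)\le\sum_nP_{nn}v_n^2\Big(\tau-\frac{P_{nn}}2\Big)=\sum_n\phi_n(P_{nn}v_n)\le F .$$
Together with (8), this proves $G\le2F$.

For tightness, the region $S_1+S_2\le2$, $S_1+S_3\le2$ has the circuit $(-1,1,1,0,\dots,0)$, so $\kappa=2$. Apply Theorem 1(c). ∎

### B.4 Proof of Theorem 3

**Part (a).** Take $H=I$. Let $L=N-2$, $\theta=1/(2L)$, $0<\nu<\theta$ and $V\ge1$. Put
$$v=(V,\nu,1,\dots,1),\qquad u=(1,-1,1/L,\dots,1/L),\qquad k=\sum_{l\ge3}w_l .$$
Both examples include the constraints
$$x_1+x_2\le0,\qquad x_2+\sum_{l\ge3}x_l\le0,$$
with multipliers $\lambda_2$ and $\lambda_3$. Each adds a cap, with multiplier $\lambda_1$.

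Let $x^*(w)$ have first two coordinates zero and $x_l^*=w_l-k/L$ for $l\ge3$. Lemma 3, with $S^\circ=\mathbf 1$ and $B=A\mathbf 1$, realizes both examples. Expectations below are also averaged over periods.

*Example 0.* Add the cap $x_1\le0$, and take $y=(2-\theta,2,0,\dots,0)$.

Unless $w_1=0$ and $k=0$, the projection is $x^*(w)$. Indeed, the KKT conditions hold with the nonnegative multipliers
$$\lambda_1=Vw_1+k/L-\theta-\nu w_2,\qquad\lambda_2=2+\nu w_2-k/L,\qquad\lambda_3=k/L .$$
If $w_1=0$ and $k=0$, the projection is $-\zeta u$, where $\zeta=(\theta+\nu w_2)/\|u\|^2$. The multipliers are then $(0,\ 2-\theta+\zeta,\ \zeta/L)$.

Thus $x(w)$ does not depend on $V$, and
$$d_1=\frac\theta{\|u\|^2},\qquad\mathbb E[x_1\mid W_1=1]-\mathbb E[x_1\mid W_1=0]\le\varepsilon_0\frac{\theta+\nu}{\|u\|^2}.$$
Fix any $\tau\ge1$, including $\tau=1$, which corresponds to $\Delta_1=0$. As $V\to\infty$, the only unbounded contribution of (5) to $F$ and $G$ comes from $\tau Vx_1$. Hence $G>0$ for large $V$, and the limiting ratio is at most $\varepsilon_0(1+\nu/\theta)$. Let $\nu\downarrow0$.

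*Example 1.* Add instead the cap $x_2\le0$, and take $y=(0,V+1-\theta,0,\dots,0)$.

Unless $w_1=1$ and $k=L$, the projection is $x^*(w)$, with the nonnegative multipliers
$$\lambda_1=V(1-w_1)+1-k/L-\theta+\nu w_2,\qquad\lambda_2=Vw_1,\qquad\lambda_3=k/L .$$
If $w_1=1$ and $k=L$, the projection is $\zeta u$, where $\zeta=(\theta-\nu w_2)/\|u\|^2\in(0,1)$. The multipliers are then $(0,\ V-\zeta,\ 1-\zeta/L)$.

Again $x(w)$ does not depend on $V$, and
$$d_1=\frac{\theta-\nu}{\|u\|^2},\qquad\mathbb E[x_1\mid W_1=1]-\mathbb E[x_1\mid W_1=0]\le\varepsilon_1\frac\theta{\|u\|^2}.$$
For large $V$ we have $v^\top d>0$. Apply (6), let $V\to\infty$, and then let $\nu\downarrow0$. The limiting ratio is at most $\varepsilon_1$.

**Part (b).** Under IR, $\varepsilon_0=(1-p)^{N-2}$ and $\varepsilon_1=p^{N-2}$. Part (a) gives the upper bound.

For the lower bound, every value of $W_{-n}$ has probability at least $\bar p^{N-1}$. Lemma 1(a) and (b) give
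$$F\ge(\tau-\tfrac12)\,\bar p^{\,N-1}\sum_n\sum_{w_{-n}}v_ne_n(w).$$
Regroup this sum over edges of the cube as a sum over opposite vertices:
$$\sum_n\sum_{w_{-n}}v_ne_n(w)=\frac12\sum_{w\in\{0,1\}^N}\big(x(w)-x(\mathbf 1-w)\big)^\top\big(v\circ(2w-\mathbf 1)\big).$$
Projection onto a convex set is a monotone map, so every term on the right is nonnegative. The terms $w=\mathbf 0$ and $w=\mathbf 1$ together contribute $v^\top d$. Lemma 1(c) gives $G\le\tau v^\top d$. Therefore
$$F\ge\Big(1-\frac1{2\tau}\Big)\bar p^{\,N-1}G\ge\tfrac12\,\bar p^{\,N-1}G .\qquad∎$$

### B.5 Proof of Theorem 4

**Part (a).** Lemma 1 gives
$$F\ge(\tau-\tfrac12)\sum_nP_{nn}v_n^2,\qquad G\le(\tau-\tfrac12)\|v\|^2 .$$
The numbers $1-P_{nn}$ lie in $[0,1]$ and sum to $\operatorname{rank}A\le K$. Since $v_n^2=\delta^2M_n\alpha_n/2$, it follows that $\sum_n(1-P_{nn})v_n^2\le s\|v\|^2$. Hence $F\ge(1-s)G$.

**Part (b).** The lower bound is part (a) with $s=K/N$. For the upper bound, take $H=I$, $v=\mathbf 1$ and the constraints $x_1+x_l\le0$ for $l=2,\dots,K+1$.

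Their kernel is spanned by $(-1,1,\dots,1)$ on the first $K+1$ coordinates and by the remaining coordinate vectors. Therefore
$$\operatorname{tr}P=N-K,\qquad\mathbf 1^\top P\mathbf 1=\frac{(K-1)^2}{K+1}+N-K-1>N-4 .$$
Apply (7) with $J=[K]$, using the identical-item version of Lemma 3.

**Part (c).** The lower bound follows from Theorem 3(b). For the upper bound, take $H=I$, $v=\mathbf 1$ and $y=(2N-4,1,\dots,1)$. Use the constraints $x_1\le0$ and $x_1+x_l\le0$ for $l=2,\dots,N$. Let
$$j=w_1+\sum_{l\ge2}(1-w_l),\qquad\zeta=(2-j)^+ .$$
The projection is $x(w)=(\zeta/N)(-1,1,\dots,1)$. The KKT conditions hold with multiplier $(j-2)^+$ on the cap and $1+w_l-\zeta/N\ge0$ on the constraint containing item $l$.

We have $\zeta=0$ at $w=\mathbf 0$ and $\zeta=1$ at $w=\mathbf 1$, so $v^\top d=(N-2)/N$. Also, $e_n=1/N$ if the other items contribute at most one to $j$, and $e_n=0$ otherwise. At $p=1/2$, this event has probability $N2^{1-N}$. Hence $\sum_n\mathbb Ee_n=N2^{1-N}$. The identical-item version of Lemma 3 and (6) give the limiting ratio $N^22^{1-N}/(N-2)$. ∎
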